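\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\up}{\texttt{up}}
\newcommand{\down}{\texttt{down}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ru}{\mathrm{u}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\nmin}{n_{\mathrm{minor}}}
\newcommand{\npar}{n_{\mathrm{partial}}}
\allowdisplaybreaks

\title{A Short Proof that Agentic Transformers Learn to Search \\ via Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backtracking is one of the simplest behaviors that require an agent to use its memory. Yang, Huang, Liang and Chi proved that a two-head transformer acquires it from terminal rewards alone: policy gradient on trees of depth one and then two yields a depth-first search policy that succeeds on deeper trees. We give a short, self-contained proof of their theorem for the same model, algorithm and stopping rules. On depth-one trees, we express the output weights through running sums of mistake probabilities, all of which grow at most logarithmically for one common reason. On depth-two trees, we reduce training to a planar system that cannot leave a parallelogram. The proof also weakens the assumption on the target precision, and it shows that the learned policy succeeds on every full tree that fits in the vocabulary.
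\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

An agent that explores an unknown tree must remember what it has tried and retreat when a branch is used up. If it is rewarded only for finding a hidden leaf, nothing tells it directly to do either. Tree search is therefore a natural test of whether reinforcement learning (RL) can produce an algorithm inside a transformer.

\citet{yang2026} proved that it can. They train a two-head transformer by policy gradient, first on trees of depth one and then on trees of depth two. After the first stage the agent still fails on deeper trees. After the second it performs depth-first search (DFS) on them.

Their proof follows the coupled parameters through a sequence of sub-phases, in three inductions that together carry more than eighty relations. Much of the effort goes into keeping the different kinds of error balanced against one another while the attention weights move. This leads to the question we address:
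\begin{center}
\emph{Can one prove that policy gradient learns to search \\ without tracking the balance between the agent's errors?}
\end{center}

\subsection{Our Contributions}

We prove the main theorem of \citet[Theorem~5]{yang2026} from first principles, using none of their lemmas.
\begin{itemize}
\item \textbf{One growth bound for depth-1 training.} The gradient is a combination of weighted mistake probabilities, which we call fluxes. Each flux is exponentially small in its own running sum, so every sum is at most logarithmic in time. This bounds the weights from above and, by averaging, makes the failure probability small. A small failure probability in turn bounds the weights from below. Comparing each weight with time in this way replaces the balance estimates.
\item \textbf{A planar picture of depth-2 training.} A choice of baseline shows that, up to a small relative error, only two parameters move. They are driven by two nonnegative forces, and the motion points inward on all four sides of a parallelogram. No formula for the value function is needed.
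\item \textbf{A slightly stronger theorem.} For arity $k$ and vocabulary size $N$, the assumptions $N=\mathsf{poly}(k)$ and $\ln(1/\epsilon)\ge e^k$ are replaced by $\ln(1/\epsilon)\ge N^{20}$. The final guarantee holds on all full $k$-ary trees with at most $N$ nodes, whatever their depth.
\end{itemize}

\subsection{Related Work}

\paragraph{Transformers that learn to search.} The model and the theorem are due to \citet{yang2026}, whose proof is the only earlier one we know. We keep three of its ideas and prove them afresh. The first is the reduction by symmetry to a few scalars (Lemma~\ref{lm:policy}). The second is to study exponentials of the attention scores, suitably rescaled, and compare them with squares of the output weights (Lemmas~\ref{lm:flux} and~\ref{lm:late}). The third is that head~2 never concentrates fully at internal nodes, which is what gets depth-2 training started (Lemma~\ref{lm:two}). In other models, \citet{ma2026} analyze supervised gradient flow on DFS traces, \citet{kim2026} study unknown trees with bandit feedback, and \citet{huang2026} analyze outcome-reward training on compositional tasks.

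\paragraph{Gradient methods with exponential tails.} Writing the weights as a sum of past mistakes goes back to the perceptron analysis \citep{novikoff1962}. Logarithmic growth of the weights, and smoothness proportional to the loss, are familiar from logistic regression \citep{soudry2018,ji2018}. \citet{wu2024} find one good iterate by averaging and then show that the loss is monotone, as we do in Lemma~\ref{lm:late}.

\paragraph{Policy gradient.} We use the score-function formula with a baseline \citep{williams1992}. Our inequality \eqref{eq:loj} plays the role of the non-uniform {\L}ojasiewicz inequality of \citet{mei2020}.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, and $\Delta f$ for the change of $f$ in one training step. Unless stated otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, and $o(1)$ tends to zero as $k\to\infty$, uniformly in everything else. The odds of an event of probability $p$ are $p/(1-p)$.

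\section{The Search Task and the Transformer Agent}

The setting of this section and the next is that of \citet{yang2026}.

\subsection{Tree Search as an RL Problem}

An environment $\Phi$ consists of a full $k$-ary tree, whose nodes carry distinct names from $[N]$, and a goal leaf. The agent starts at the root. At step $h$ it sees the name $n_h$ of its node and a label $c_h$, which is $0$ at an internal node, $\checkmark$ at the goal and $\times$ at any other leaf. It then picks $a_h\in\{\down_1,\dots,\down_k,\up\}$.

It is illegal to go up from the root, to go down from a leaf, or to repeat an action already taken at the same node. The episode ends with reward $0$ at an illegal action and with reward $1$ at the goal. No edge can be crossed more than twice, so an episode has at most $2N$ steps. We write $R(\pi;\Phi)$ for the success probability of a policy $\pi$, and $R(\pi;\gP)$ for its mean over $\Phi\sim\gP$.

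\subsection{Transformer Policy}

Names, actions and labels are embedded as the columns of matrices $U,V,Z$, each of which has orthonormal columns. There is one extra name and one extra action, both written $0$, and we put $n_0=a_0=0$. The $j$-th token is $(n_{j-1},a_{j-1},n_j,c_j)$, and we call the first token the \emph{filler}. The weights $B,C,P,Q$ act through the induced matrices
\[
A_B=U^\top BU,\qquad A_C=Z^\top CZ,\qquad A_P=PV,\qquad A_Q=QZ.
\]
At step $h$, the two heads put probability weights $\omega_j\propto e^{A_B(n_{j-1},n_h)}$ and $\omega'_j\propto e^{A_C(c_j,c_h)}$ on the tokens $j\in[h]$. The policy is the softmax over actions $a$ of the logits
\[
\sum_{j\le h}\omega_jA_P(a,a_{j-1})+\sum_{j\le h}\omega'_jA_Q(a,c_j).
\]
The row of $P$ that belongs to $\up$ is fixed at zero, and $\overline P$ denotes the other $k$ rows.

\section{Training Dynamics and Depth Generalization}

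\subsection{Training Distribution and Curriculum}\label{sec:training}

Under $\gP_l$, the tree is perfect of depth $l$, its names are uniformly random, and the goal is a uniform leaf. All weights start at zero and follow the exact policy gradient
\begin{equation}\label{eq:pg}
\theta^{(t+1)}=\theta^{(t)}+\eta\nabla J(\theta^{(t)}),\qquad J(\theta)=R(\pi_\theta;\gP_l).
\end{equation}
The first stage trains $\theta=(B,C,\overline P,Q)$ with $l=1$, until the first time $T_1$ at which $J\ge1-\delta_1$. The second trains only $\overline P$ with $l=2$, until the first time $T_2$ at which $J\ge1-\delta_2$. Given a precision $\epsilon$ and a depth $L\ge2$, the thresholds are
\[
\delta_1=\epsilon^{1.05},\qquad \delta_2=\epsilon^{1.02}/k^L.
\]

\subsection{Guarantees for the Two Stages}

The next two statements are made precise, and proved, in Appendix~\ref{app}.

\begin{thm}[Depth-1 training, informal]\label{thm:one}
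For large $k,N$ and small $\eta,\epsilon$, the first stage takes at most $\epsilon^{-1.06}/\eta$ steps. The resulting policy has success rate $O(k^{1-l})$ on $\gP_l$ for $2\le l\le L$.
\end{thm}

At this point the agent inspects one group of $k$ sibling leaves and then fails. It has never had to leave a node whose children are used up. The second stage teaches it this move.

\begin{thm}[Depth-2 training and generalization, informal]\label{thm:two}
Under the same conditions, the second stage takes at most $\epsilon^{-1.06}/\eta$ steps. The resulting policy finds any goal in any full $k$-ary tree with at most $N$ nodes with probability at least $1-\epsilon$.
\end{thm}

\section{Conclusion}

The emergence of DFS in this model can be proved by counting mistakes at depth one and by a planar trapping argument at depth two. We have not optimized the constants, and the threshold on $k$ is very large. The longer analysis of \citet{yang2026} describes the intermediate iterates more finely than the theorem requires, and we do not reproduce that description. Small $k$, sampled gradients and imbalanced goals are natural next cases for the method.

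\appendix

\section{Proof of the Training Guarantees}\label{app}

\subsection{Formal Statement of Theorems~\ref{thm:one} and~\ref{thm:two}}

\begin{thm}[Convergence and generalization, formal]\label{thm:main}
There are absolute constants $k_0,\eta_0>0$ with the following property. Let $k\ge k_0$, $0<\eta\le\eta_0$, $L\ge2$,
\[
N\ge\max\Big\{k^5,\frac{k^{L+1}-1}{k-1}\Big\}\qquad\text{and}\qquad \ln(1/\epsilon)\ge N^{20}.
\]
Then the training of Section~\ref{sec:training} satisfies:
\begin{enumerate}
\item[(a)] $T_1\le\epsilon^{-1.06}/\eta$, and $R(\pi^{(T_1)};\gP_l)\le2k^{1-l}$ for $2\le l\le L$;
\item[(b)] $T_2-T_1\le\epsilon^{-1.06}/\eta$, and $R(\pi^{(T_2)};\Phi)\ge1-\epsilon$ for every full $k$-ary tree with distinct names in $[N]$ and every goal leaf.
\end{enumerate}
\end{thm}

\paragraph{Comparison with the original statement.} Theorem~5 of \citet{yang2026} has the same lower bound on $N$. It takes $L$ constant, $N$ a fixed polynomial in $k$, $k$ large, and $\ln(1/\epsilon)\ge e^k$. In that regime $e^k\ge N^{20}$, so Theorem~\ref{thm:main} applies. It gives their bounds $T_1=O(1/(\eta\epsilon^{1.1}))$ and $T_2-T_1=O(k^L/(\eta\epsilon^{1.1}))$, and both of their statements on success rates.

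\subsection{Proof of Theorem~\ref{thm:main}}

We state the lemmas here and prove them in Appendix~\ref{app:lemmas}. Throughout, $\eta\le1/2$ and $k$ is large.

\paragraph{Notation.} Put $M=\ln(1/\delta_1)\ge N^{20}$ and $\gE_l=1-R(\pi;\gP_l)$. Since $k^2\le k^L\le N$,
\begin{equation}\label{eq:scales}
\delta_2\ge e^{-0.98M},\qquad k^2\delta_2\le e^{-0.97M},\qquad 2Ne^{-0.96M}\le\epsilon .
\end{equation}
A \emph{state} is a legal history that has not reached the goal. A state at an internal node is \emph{fresh}, \emph{partial} or \emph{exhausted} according as none, some or all of the children have been tried. A \emph{mistake} is an action that DFS would not take. At a leaf or an exhausted state, this means going down. At any other state, it means going up or repeating a child.

On a perfect tree, the \emph{run} is the episode in which every leaf is labelled $\times$, stopped at the first illegal action or when all leaves have been seen. Let $\nu$ be the fraction of leaves it sees. The true episode agrees with the run until the goal is found, and any mistake loses a leaf for good. Hence
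\begin{equation}\label{eq:run}
R(\pi;\gP_l)=\E\nu,\qquad \gE_l\le\PP(\text{the run has a mistake})=\PP(\nu\ne1)\le k^l\gE_l .
\end{equation}

\begin{lm}[Policy and updates]\label{lm:policy}
In both stages, the policy is described by scalars $x_0,x_\ru,x,y,u,v,\gamma_0,\gamma_1$, initially $0$, and $X,Y$, initially $1$, as follows. Before normalization, head~1 gives weight $X$ to the filler, $Y$ to each token that records an action taken at the current node, and $1$ to the rest. Head~2 gives the tokens with the current label weight $e^{\gamma_0}$ at an internal node and $e^{\gamma_1}$ at a leaf, and gives the rest weight $1$.

Let $\alpha_0,\alpha_\ru,\alpha_i$ be the masses of head~1 on the filler, on $\up$ and on $\down_i$, and let $\alpha_\rd=\sum_{i\in[k]}\alpha_i$. Let $\lambda$ be the mass of head~2 on $\times$, and put $S=u+v$. The logit of $\down_i$ minus that of $\up$ is
\begin{equation}\label{eq:logit}
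z_i=x_0\alpha_0+x_\ru\alpha_\ru+x\alpha_\rd+y(\alpha_\rd-k\alpha_i)+u-S\lambda .
\end{equation}
A scalar that is being trained moves by $\eta$ times the partial derivative of $J$ times the factor
\[
\tfrac1k\ \text{ for }x_0,x_\ru,\qquad \tfrac1{k^2}\ \text{ for }x,\qquad \tfrac1{k^2(k-1)}\ \text{ for }y,\qquad 1+\tfrac1k\ \text{ for }u,v,\qquad 2\ \text{ for }\gamma_0,\gamma_1 .
\]
In the first stage, with $G_X=\partial J/\partial\ln X$ and $G_Y=\partial J/\partial\ln Y$,
\begin{equation}\label{eq:XY}
\Delta\ln X=\frac{\eta}{N-1}\Big(G_X+\frac{G_Y}N\Big),\qquad \Delta\ln Y=\frac{\eta}{N-1}\Big(G_Y+\frac{G_X}N\Big).
\end{equation}
\end{lm}

From now on, all logits are measured relative to that of $\up$.

\subsubsection{Depth-1 Training}

We let the depth-1 iteration continue forever and read off its state at $T_1$ afterwards. Index the states of the run by the number $m$ of leaves seen. There are root states $0\le m<k$ and leaf states $1\le m<k$. At leaves we write $\beta$ in place of $\alpha$, and we suppress the dependence of both on $m$. By Lemma~\ref{lm:policy},
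\[
(\alpha_0,\alpha_\rd,\alpha_\ru)\propto(X,mY,m),\qquad (\beta_0,\beta_\rd,\beta_\ru)\propto(X,m,m-1).
\]
The mass of head~2 on the label other than the current one is $\lambda_m=m/(m+(m+1)e^{\gamma_0})$ at the root and $\mu=1/(1+e^{\gamma_1})$ at a leaf. An unused down action has logit
\begin{align*}
\phi_m&=x_0\alpha_0+x_\ru\alpha_\ru+(x+y)\alpha_\rd+u-S\lambda_m&&\text{at the root},\\
\psi_m&=x_0\beta_0+x_\ru\beta_\ru+(x+y)\beta_\rd-v+S\mu&&\text{at a leaf}.
\end{align*}
The $m$ used actions have logits that are lower by $d_m=ky\alpha_\rd/m$ and $d'_m=ky\beta_\rd/m$ respectively.

\paragraph{Fluxes.} Let $\Pi_j$ be the probability of no mistake up to and including root state $j$. Put $w_m=\frac1k\sum_{j=m}^{k-1}\Pi_j$, so that $J=w_0$. Define
\begin{align*}
q_m&=w_m\,\pi(\up\mid\text{root }m),& r_m&=w_m\,\pi(\text{a used down action}\mid\text{root }m),\\
\ell_m&=w_m\,\pi(\text{any down action}\mid\text{leaf }m),& \ell'_m&=w_m\,\pi(\text{a used down action}\mid\text{leaf }m).
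\end{align*}
Each $\Pi_j$ is a product of probabilities of acting correctly. Logarithmic differentiation therefore gives
\begin{equation}\label{eq:grad}
\nabla J=q_0\nabla\phi_0+\sum_{m=1}^{k-1}\big(q_m\nabla\phi_m+r_m\nabla d_m-\ell_m\nabla\psi_m+\ell'_m\nabla d'_m\big).
\end{equation}
Let $q,r,\ell$ be the sums over $m$, and let $q_+=q-q_0$. Both states with index $m$ are reached with probability at least $w_m$. So by \eqref{eq:run},
\begin{equation}\label{eq:total}
q+r+\ell\le\min\{1,k\gE_1\}.
\end{equation}
The running sums $F_0,F_+,F_\times,\bar y$ start at zero and are defined by
\[
\Delta(F_0,F_+,F_\times)=\eta\big(1+\tfrac1k\big)(q_0,q_+,\ell),\qquad \Delta\bar y=\frac{\eta}{k(k-1)}\sum_m\frac{r_m\alpha_\rd}m .
\]
Put $F=F_0+F_++F_\times$ and $\Theta=F+k^3\bar y$. Both $F$ and $\bar y$ have increments in $[0,1]$.

\begin{lm}[Weights in terms of fluxes]\label{lm:flux}
At all times $y\ge0$, $0\le S\le F$, and $|x_0|,|x_\ru|,|x|,|y-\bar y|\le F/k$. The scores $\gamma_0,\gamma_1$ are nondecreasing, and
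\[
u=F_0+F_++O(1),\qquad v=F_\times+O(1),\qquad e^{\gamma_0}\gtrsim1+F_+^2,\qquad e^{\gamma_1}\gtrsim1+F_\times^2 .
\]
\end{lm}

In particular,
\begin{equation}\label{eq:phipsi}
\phi_m=F_0+F_++\alpha_\rd y-S\lambda_m+O(1+F/k),\qquad \psi_m=-F_\times+\beta_\rd y+S\mu+O(1+F/k).
\end{equation}
We measure time by $\tau=\ln(k^2(1+\eta t))$. The growth bound needs only one property of head~1:
\begin{equation}\label{eq:H}
X\le4Y\quad\text{and}\quad Y\ge1/4.\tag{H}
\end{equation}
It implies $\alpha_\rd\ge1/9$ at all root states with $m\ge1$.

\begin{lm}[Logarithmic growth]\label{lm:log}
If \eqref{eq:H} holds at all times before $t$, then at time $t$
\[
F,\bar y\lesssim\tau,\qquad \max\{F_0,\,F_\times-\bar y\}\le\tau+O(1+\tau/k),\qquad \eta\sum_{s<t}(q+r+\ell)^{(s)}\lesssim\Theta\lesssim k^3\tau .
\]
\end{lm}

Let $t_1=\lceil k^{2.5}/\eta\rceil$ and $t_2=\lceil k^{1000}/\eta\rceil$.

\paragraph{Phase 1.1: $t\le t_2$.} Head~1 barely moves, while head~2 learns to read the current label.

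\begin{lm}\label{lm:early}
For $t\le t_2$ we have $X,Y=1+O(1/k)$. For $t\ge t_1$ we have $e^{-\gamma_0},e^{-\gamma_1}=o(1)$. For $t_1\le t\le t_2$,
\begin{equation}\label{eq:loj}
q+r+\ell\ge k^{-4}\gE_1 .
\end{equation}
\end{lm}

\paragraph{Phase 1.2: $t\ge t_2$.} The failure probability decays almost like $1/t$, and head~1 concentrates.

\begin{lm}\label{lm:late}
For $t\ge t_2$, condition \eqref{eq:H} holds, $\gE_1\lesssim k^9\tau e^{-\tau}$, and $\min\{u,v,y\}\ge0.98\tau$. Whenever $\tau\ge N^{19}$, we also have $X\ge N^3$ and $Y\ge\max\{N^2X,\tau^2\}$.
\end{lm}

The next lemma collects everything that the second stage needs from the first.

\begin{lm}[State at $T_1$]\label{lm:end}
We have $T_1\le\epsilon^{-1.06}/\eta$. At time $T_1$,
\begin{gather*}
|x_0|,\,|x_\ru|,\,|x|,\,|u-M|\lesssim M/k,\qquad M-O(M/k)\le v,y\lesssim M,\\
k^{-1/2}\le e^{-\gamma_0}=o(1),\qquad e^{\gamma_1}\gtrsim M^2,\qquad X\ge N^3,\qquad Y\ge N^2X,\qquad Y\gtrsim M^2 .
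\end{gather*}
\end{lm}

\subsubsection{Depth-2 Training}

Now only $x_0,x_\ru,x,y$ move. Let $\gR$ be the region
\[
|x_0|,|x_\ru|\le\frac{K_1M}k,\qquad y\ge M-\frac{K_1M}k,\qquad -3M\le x\le\frac{K_1M}k,\qquad -0.6M\le x+y\le K_1M .
\]
Here $K_1$ is an absolute constant, chosen so that these bounds hold at $T_1$ even with $K_1/2$ in place of $K_1$. Call a mistake \emph{minor} if it is made at a leaf or a fresh state, or if it repeats a child at a partial state.

\begin{lm}[Policy on arbitrary trees]\label{lm:region}
In $\gR$, the following hold at every state of every full $k$-ary tree with at most $N$ nodes.
\begin{enumerate}
\item[(i)] The probability of a minor mistake is at most $e^{-M+o(M)}$. It is at most $e^{-M+O(M/k)}$ unless the state is fresh and a leaf has already been seen.
\item[(ii)] At a partial state, the log-odds of $\up$ are $-(M+x+y)+o(M)$.
\item[(iii)] At an exhausted state, they are $-(M+x)+S\lambda+O(M/k)$, where $0\le S\lambda=o(M)$.
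\end{enumerate}
In particular, the probability of a mistake at a non-exhausted state is at most $e^{-0.39M}$.
\end{lm}

\begin{lm}\label{lm:two}
The iterates lie in $\gR$ for $T_1\le t\le T_2$, and $T_2-T_1\le\epsilon^{-1.06}/\eta$.
\end{lm}

\paragraph{Completing the proof.} The time bounds are in Lemmas~\ref{lm:end} and~\ref{lm:two}.

At $T_1$ we have $x=O(M/k)$. By Lemma~\ref{lm:region}, a mistake at a non-exhausted state then has probability at most $e^{-0.96M}$, and so does $\up$ at an exhausted state. By \eqref{eq:scales}, with probability at least $1-\epsilon$ the run sees $k$ sibling leaves and then repeats a child. So $R(\pi^{(T_1)};\gP_l)\le k^{1-l}+\epsilon\le2k^{1-l}$, which proves (a).

At $T_2$, the depth-2 run has a mistake with probability at most $e^{-0.97M}$, by \eqref{eq:scales} and \eqref{eq:run}. A run without mistakes visits both partial and exhausted states. So Lemma~\ref{lm:region} forces both $M+x+y$ and $-(M+x)$ to be at least $0.97M-o(M)$. By the same lemma, a mistake now has probability at most $e^{-0.96M}$ at every state of every tree. An episode without mistakes is a DFS and finds the goal. A union bound over $2N$ steps proves (b). \qed

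\subsection{Proofs of the Lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lm:policy}}

By orthonormality, \eqref{eq:pg} is gradient ascent on the trainable entries of the induced matrices. For example, $U^\top(\nabla_BJ)U=\nabla_{A_B}J$. The objectives and the initial point are invariant under renaming the nodes and under permuting the down actions, so the iterates are too. Column $0$ of $A_B$ and the entries indexed by $\checkmark$ are never read, and stay zero. Adding a constant to a column of $A_C$ or $A_Q$ does not change the policy, so these columns keep sum zero. For $i,j\in[k]$ and distinct $n,n'\in[N]$, we may therefore write
\begin{gather*}
A_P(i,0)=x_0,\qquad A_P(i,\up)=x_\ru,\qquad A_P(i,j)=x+y(1-k\one\{i=j\}),\\
A_Q(i,0)=-\tfrac1kA_Q(\up,0)=\tfrac u{k+1},\qquad A_Q(i,\times)=-\tfrac1kA_Q(\up,\times)=-\tfrac v{k+1},\\
A_C(0,0)=-A_C(\times,0)=\tfrac{\gamma_0}2,\qquad A_C(\times,\times)=-A_C(0,\times)=\tfrac{\gamma_1}2,\\
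A_B(0,n)=b_0,\qquad A_B(n,n)=b_1,\qquad A_B(n',n)=b_2 .
\end{gather*}
With $X=e^{b_0-b_2}$ and $Y=e^{b_1-b_2}$, this gives the stated attention weights and \eqref{eq:logit}. A node that is left upwards cannot be entered again, so the tokens of weight $Y$ record exactly the children already tried.

Each scalar multiplies a fixed matrix, and these matrices are mutually orthogonal. A scalar therefore moves by $\eta$ times its partial derivative, divided by the squared norm of its matrix. These squared norms are $k,k,k^2,k^2(k-1)$ for $x_0,x_\ru,x,y$; $k/(k+1)$ for $u,v$; $1/2$ for $\gamma_0,\gamma_1$; and $N,N,N(N-1)$ for $b_0,b_1,b_2$. The partial derivatives in $b_0,b_1,b_2$ are $G_X$, $G_Y$ and $-G_X-G_Y$, which gives \eqref{eq:XY}. \qed

\subsubsection{Proof of Lemma~\ref{lm:flux}}

\paragraph{Step 1: the output of head 1.} Put $\tilde\ell_m=\ell_m-k\ell'_m/m$. By \eqref{eq:grad},
\[
\Delta y=\Delta\bar y+\frac{\eta}{k^2(k-1)}\sum_{m\ge1}\big(q_m\alpha_\rd-\tilde\ell_m\beta_\rd\big),\qquad \frac{\tilde\ell_m}{\ell_m}=1-\frac{ke^{-d'_m}}{k-m+me^{-d'_m}} .
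\]
If $y\ge0$, then
\begin{equation}\label{eq:tilde}
\max\{0,\,1-ke^{-d'_m}\}\le\tilde\ell_m/\ell_m\le1-e^{-d'_m}\le\min\{1,ky\},
\end{equation}
and so $\Delta y\ge-y$. Thus $y\ge0$ at all times, and $|y-\bar y|\le F/k$. The partial derivatives in $x_0,x_\ru,x$ are at most $q+\ell$ in absolute value, which bounds these three scalars.

\paragraph{Step 2: head 2.} Let $D=\sum_mq_m\lambda_m+\ell\mu$. By \eqref{eq:grad},
\begin{equation}\label{eq:head2}
\partial_uJ=q-D,\qquad \partial_vJ=\ell-D,\qquad \partial_{\gamma_0}J=S\sum_mq_m\lambda_m(1-\lambda_m),\qquad \partial_{\gamma_1}J=S\ell\mu(1-\mu).
\end{equation}
By induction, $S,\gamma_0,\gamma_1$ are nondecreasing and $\lambda_m,\mu\le1/2$. Also $S,|u|,|v|\le F$. We have $\lambda_0=0$, $\lambda_m\asymp e^{-\gamma_0}$ for $m\ge1$, and $\mu\asymp e^{-\gamma_1}$. Hence $\Delta S\ge\Delta F_0$ and
\begin{equation}\label{eq:boot}
\Delta e^{\gamma_0}\gtrsim S\,\Delta F_+,\qquad \Delta e^{\gamma_1}\gtrsim S\,\Delta F_\times,\qquad \eta D\le e^{-\gamma_0}\Delta F_++e^{-\gamma_1}\Delta F_\times .
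\end{equation}

Suppose $F\le1$. The $y$ term in \eqref{eq:logit} has mean zero over $i$, so $\sum_ie^{z_i}\gtrsim k$ by convexity. The agent then goes up from a leaf with probability $O(1/k)$. Since $\phi_0=O(1)$, we get
\[
q_++\ell\le2\sum_{m\ge1}w_m=\frac2k\sum_jj\,\Pi_j\lesssim\frac{\Pi_0}{k^2}\lesssim q_0 .
\]
So $\Delta S\gtrsim\Delta F$ while $F\le1$, and $S\gtrsim\min\{F,1\}$ at all times.

We now sum \eqref{eq:boot} twice. The first pass gives $e^{\gamma_0}\gtrsim1+F_+$ and $e^{\gamma_1}\gtrsim1+F_\times$, so $\eta\sum_{s<t}D^{(s)}\lesssim\ln(2+F)$. Then $S\ge F-O(\ln(2+F))$, and hence $S\gtrsim F$. With this, the second pass gives $e^{\gamma_0}\gtrsim1+F_+^2$ and $e^{\gamma_1}\gtrsim1+F_\times^2$, so $\eta\sum_sD^{(s)}=O(1)$. The formulas for $u$ and $v$ follow from \eqref{eq:head2}. \qed

\subsubsection{Proof of Lemma~\ref{lm:log}}

Fix $t\ge1$ and the value $\tau$ at time $t$. Put $\xi=K(1+F^{(t)}/k+F^{(t)}/\tau^2)$ for a large absolute constant $K$. Before time $t$ we have
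\[
q_m\le e^{-\phi_m},\qquad r_m\le ke^{-d_m}\le ke^{-y/9},\qquad \ell_m\le ke^{\psi_m}.
\]
By Lemma~\ref{lm:flux}, $S\lambda_m\lesssim F/\tau^2$ once $F_+\ge\tau$, and $S\mu\lesssim F/\tau^2$ once $F_\times\ge\tau$. Assign to the sums $F_0,F_+,\bar y,F_\times$ the levels
\[
\tau+\xi,\qquad \tau+\xi,\qquad 9\tau+\xi,\qquad \tau+\bar y^{(t)}+\xi .
\]
By \eqref{eq:phipsi}, once a sum has passed its level, the flux that feeds it is at most $k^2e^{-\tau}\le1/(\eta t)$. The sum then gains at most $2$ more by time $t$. So each sum ends at most $3$ above its level.

Adding these bounds gives $F^{(t)}\le12\tau+4\xi+12$. Since $k$ and $\tau\ge2\ln k$ are large, $F^{(t)}\lesssim\tau$ and $\xi\lesssim1+\tau/k$. This proves the first two claims. The last follows from $\eta r\le9k^3\Delta\bar y$. \qed

\subsubsection{Proof of Lemma~\ref{lm:early}}

\paragraph{Step 1: the gradient of head 1.} Put $\kappa_m=y\alpha_\rd(q_m+kr_m/m)$ for $m\ge1$. Then
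\begin{equation}\label{eq:kappa}
k^2(k-1)\,y\,\Delta\bar y\le\eta\sum_m\kappa_m\le y\,\Delta\Theta .
\end{equation}
The derivative of a mass $\alpha_a$ in the log-weight of the token group $b$ is $\alpha_b(\one\{a=b\}-\alpha_a)$. These derivatives sum to zero over the three groups $b\in\{0,\rd,\ru\}$. Using also $\beta_\ru\le\beta_\rd$, we obtain from \eqref{eq:grad}, at all times,
\begin{equation}\label{eq:G}
G_X=D_\times-D_0,\qquad G_Y=D_0+D_\ru,
\end{equation}
where
\[
D_b=\sum_{m\ge1}\alpha_b\big(\kappa_m+O(q_mF/k)\big)\quad(b=0,\ru),\qquad D_\times=\sum_{m\ge1}\beta_0\beta_\rd\big(y\tilde\ell_m+O(\ell_mF/k)\big).
\]
As long as \eqref{eq:H} has held, Lemma~\ref{lm:log} therefore gives
\begin{equation}\label{eq:step}
|\Delta\ln X|+|\Delta\ln Y|\lesssim\tau\,\Delta\Theta/N .
\end{equation}
Up to time $t_2$ we have $\tau\lesssim\ln k$, so these changes add up to $O(k^3\ln^2k/N)=o(1/k)$. By induction, $X,Y=1+O(1/k)$ and \eqref{eq:H} hold for $t\le t_2$. In this range $F,y\lesssim\ln k$.

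\paragraph{Step 2: head 2 concentrates by time $t_1$.} By Lemma~\ref{lm:flux}, it suffices to show that $F_+^{(t_1)}$ and $F_\times^{(t_1)}$ tend to infinity with $k$. In this step, constants may depend on a fixed number $K$. If $F_\times^{(t_1)}\le K$, then $\psi_m\ge-O(1)$ up to time $t_1$. Hence $\ell_m\gtrsim w_m\ge q_m$, and $F_+^{(t_1)}=O(1)$. So it is enough to show that $F_+^{(t_1)}\le K$ is impossible for large $k$.

Assume this bound, and let $t\le t_1$. We have $r_m\le m/k$ and $r\le1$. Splitting the sum at $m=\sqrt k$ gives $\sum_mr_m/m\le2/\sqrt k$, so $\bar y,y=O(1)$. Lemma~\ref{lm:log} then gives $F_\times\le4.5\ln k+O(1)$. Since $\lambda_1\le1/3$ and $\mu\le1/2$, equation \eqref{eq:phipsi} yields
\begin{equation}\label{eq:three}
\phi_0=F_0+O(1),\qquad -\tfrac13F_\times-O(1)\le\phi_1\le F_0+O(1),\qquad \psi_1\le\tfrac12(F_0-F_\times)+O(1).
\end{equation}
Let $p_0,p_1,\sigma$ be the probabilities of $\up$ at root state $0$, root state $1$ and leaf state $1$. Their odds are of order $e^{-\phi_0}/k$, $e^{-\phi_1}/k$ and $e^{-\psi_1}/k$. In particular $p_0\lesssim p_1$, so
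\[
q_0\le(w_1+1/k)\,p_0\lesssim q_1+e^{-F_0}/k^2 .
\]
Once $e^{F_0}$ has passed $1+\eta t/k^2$, the sum $F_0$ thus gains only $O(1)$ by time $t$. Hence
\begin{equation}\label{eq:F0}
e^{F_0}\lesssim1+\eta t/k^2\lesssim\sqrt k .
\end{equation}
We also have $w_1\ge\Pi_1/k\gtrsim\sigma(1-p_1)/k$. There are two kinds of step.
\begin{itemize}
\item If $\sigma\le1/2$, then \eqref{eq:three} and \eqref{eq:F0} give $F_\times\le2.5\ln k+O(1)$, and so $p_1\le1/2$. They also give $\sigma\gtrsim k^{-1.25}$. Thus $\ell_1\gtrsim k^{-2.25}$. As $F_\times\lesssim\ln k$, there are only $O(k^{2.25}\ln k/\eta)$ such steps.
\item If $\sigma>1/2$, then $q_1\gtrsim p_1(1-p_1)/k$. By \eqref{eq:three}, the odds of $p_1$ lie between constant multiples of $e^{-F_0}/k$ and $\sqrt k$. Thus $q_1\gtrsim e^{-F_0}/k^2\gtrsim1/(k^2+\eta t)$.
\end{itemize}
The sum of $\eta/(k^2+\eta t)$ over the steps of the second kind is smallest when these steps come last. Therefore
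\[
F_+^{(t_1)}\gtrsim\ln\frac{k^{2.5}}{O(k^{2.25}\ln k)}\gtrsim\ln k,
\]
which is a contradiction.

\paragraph{Step 3: the flux controls the failure probability.} For $t\le t_2$ we have $\beta_\rd=1/2+O(1/k)$, so $\psi_m=\bar y/2-F_\times+S\mu+O(1)$. Whenever $\bar y\ge2F_\times$, this gives $\ell_m\gtrsim w_m\ge r_m$ and hence $\Delta\bar y\lesssim\Delta F_\times/k^2$. So $\bar y\le2F_\times+1$ up to time $t_2$.

By Step 2, on $[t_1,t_2]$ we now have $\psi_m\le o(\ln k)$ and $\phi_m\ge-o(\ln k)$. The agent therefore acts correctly at each state with probability at least $k^{-3/2}$. It follows that $w_m\ge\Pi_m/k$ is at least $k^{-4}$ times the probability of reaching either state with index $m$. Summing over states gives $q+r+\ell\ge k^{-4}\PP(\nu\ne1)$, which implies \eqref{eq:loj}. \qed

\subsubsection{Proof of Lemma~\ref{lm:late}}

Steps 1 and 2 form an induction on $t\ge t_2$. Assume \eqref{eq:H} on $[0,t]$ and \eqref{eq:loj} on $[t_1,t)$. For $t=t_2$, this is Lemma~\ref{lm:early}.

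\paragraph{Step 1: the rate.} By \eqref{eq:loj} and Lemma~\ref{lm:log}, some $s\in[t/2,t)$ satisfies
\[
\gE_1^{(s)}\lesssim\frac{k^7\tau}{\eta t}\asymp k^9\tau e^{-\tau},
\]
where $\tau\ge1000\ln k$ is taken at time $t$. We claim that $\gE_1$ does not increase on $[s,t]$.

Within unit distance of these iterates, the entries of $A_P$ and $A_Q$ are $O(k\tau)$. So the first two derivatives of each logit along a unit direction are $O(k\tau)$. The function $\gE_1$ is a nonnegative combination of products of at most $2k$ action probabilities. Hence
\[
\|\nabla\gE_1\|\lesssim k^2\tau\,\gE_1,\qquad \|\nabla^2\gE_1\|\lesssim k^4\tau^2\gE_1 .
\]
When $k^4\tau^2\gE_1=o(1)$, the first bound shows that $\gE_1$ at most doubles along a gradient step. Taylor's formula then gives $\Delta\gE_1\le-(1-o(1))\eta\|\nabla\gE_1\|^2\le0$. This proves the claim, so $\gE_1\lesssim k^9\tau e^{-\tau}$ at time $t$. In particular, the agent acts correctly at each state with probability at least $1/2$, and \eqref{eq:loj} follows at time $t$ as before.

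Whenever $\gE_1\le k^{-2}$, equation \eqref{eq:run} bounds the odds of a mistake at each state by $2k\gE_1$. At root state $0$, leaf state $1$ and root state $k-1$, these odds are at least $e^{-\phi_0}/k$, $e^{\psi_1}$ and $e^{-d_{k-1}}$. Also $\phi_0\le u+F/k$, $-\psi_1\le v+F/k$ and $d_{k-1}\le ky/(k-1)$. Hence
\begin{equation}\label{eq:lower}
\min\{u,v,y\}\ge\ln(1/\gE_1)-3\ln k-O(\tau/k).
\end{equation}
At time $t$, the right side is at least $0.98\tau$. So $y,\bar y,F_\times\asymp\tau$.

\paragraph{Step 2: condition \eqref{eq:H} persists.} The following estimates hold at each time in $[t_2,t]$. By \eqref{eq:total}, \eqref{eq:step} and Step 1, $\ln X$ and $\ln Y$ change by $o(1)$ in a step. Since $y\asymp\tau$ and $\alpha_\rd\ge1/9$,
\[
D_b=(1+O(1/k))\sum_m\alpha_b\kappa_m\ge0\qquad(b=0,\ru).
\]
If $X\le\tau$, then $d'_m=ky/(X+2m-1)\ge2\ln k$. So \eqref{eq:tilde} and \eqref{eq:G} give
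\begin{equation}\label{eq:leaf}
D_\times\gtrsim\frac{\tau\ell X}{(X+2k)^2}\quad\text{and}\quad G_X+G_Y\ge0\qquad\text{whenever }X\le\tau .
\end{equation}

\emph{Upper bound on $X$.} If $X\ge1$, then $\alpha_\ru\le k\alpha_0$, so $G_Y/N\le D_0$. Thus $G_X+G_Y/N\le D_\times\lesssim k\tau\ell/X$, and $\Delta X\lesssim k\tau\,\Delta F_\times/N$. Up to time $t+1$ we obtain
\begin{equation}\label{eq:Xup}
X\le2+O(k\tau^2/N).
\end{equation}

\emph{Lower bound on $Y$.} Put $\tY=YX^{-1/N}$. By \eqref{eq:XY}, $\Delta\ln\tY=\eta(N+1)N^{-2}G_Y\ge0$. By \eqref{eq:H},
\[
\tY(1-\alpha_\rd)\ge\tfrac19X^{-1/N}(1+X/k)\gtrsim1+\sqrt X/k ;
\]
for the last step, treat $X\le k^2$ and $X>k^2$ separately. With \eqref{eq:kappa} and $y\asymp\bar y$, this gives
\begin{equation}\label{eq:Ygrow}
\Delta\tY\gtrsim\frac{k^3}N\Big(1+\frac{\sqrt X}k\Big)\Delta(\bar y^2).
\end{equation}
At time $t_2$ we have $\tY=1+o(1)$ and $k^3\bar y^2/N=o(1)$. So up to time $t+1$, for an absolute constant $c>0$,
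\begin{equation}\label{eq:Ylow}
\tY\ge0.9+ck^3\tau^2/N .
\end{equation}

When $X\le\tau$, \eqref{eq:XY} and \eqref{eq:leaf} show that neither $XY$ nor $X\tY$ decreases. When $X>\tau$, the next value of $X$ exceeds $1$. So $\min\{X,1\}\tY$ never decreases, and stays above $0.9$. It follows that
\begin{equation}\label{eq:Ysqrt}
Y\ge\tY\min\{X,1\}^{1/2}\ge(0.9\,\tY)^{1/2}\ge0.9 .
\end{equation}
By \eqref{eq:Xup} and \eqref{eq:Ylow}, also $X/Y\le\max\{X,1\}/\tY\le3$. Thus \eqref{eq:H} holds at time $t+1$, and the induction is complete.

\paragraph{Step 3: $X$ becomes large.} Since $\alpha_0\le X/Y$, equations \eqref{eq:XY}, \eqref{eq:kappa} and \eqref{eq:leaf} give, for an absolute constant $c>0$,
\begin{equation}\label{eq:inv}
\Delta\frac1X\le O\Big(\frac{\tau\,\Delta\Theta}{NY}\Big)-\frac{c\,\tau\,\Delta F_\times}{N(X+2k)^2}\qquad\text{whenever }X\le\tau .
\end{equation}
By \eqref{eq:Ylow} and \eqref{eq:Ysqrt}, the first term is $O(\Delta\Theta/k^3)$, so its running sum is $O(\tau)$. In particular, $1/X\lesssim\tau$ for all $t\ge t_2$.

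Fix a time at which $\tau=\tau_*\ge N^{19}$. As $F_\times,\bar y\asymp\tau$, there is an absolute constant $K$ such that both sums gain $\gtrsim\tau_*$ on each of the time windows
\[
I_1=\{\tau_*/K^2\le\tau\le\tau_*/K\},\qquad I_2=\{\tau_*/K\le\tau\le\tau_*\}.
\]
If $X<N^8$ throughout $I_1$, then summing \eqref{eq:inv} over $I_1$ gives $\tau_*^2/N^{17}\lesssim\tau_*$, which is false. So $X\ge N^8$ at some time in $I_1$.

\paragraph{Step 4: $X$ stays large.} Suppose $X<N^8$ at a time $t\in I_2$. Let $s$ be the last earlier time with $X\ge N^8$, which lies in $I_1\cup I_2$. On $[s,t]$ we have $X\le2N^8\le\tau$, so $XY$ does not decrease. By \eqref{eq:Ylow} at time $s$, it follows that $XY\gtrsim N^7k^3\tau_*^2$ on this interval. Now \eqref{eq:inv} gives
\[
\Delta\frac1{X^2}\lesssim\frac{\tau\,\Delta\Theta}{NXY}\lesssim\frac{\Delta\Theta}{N^8k^3\tau_*},
\]
and these increments add up to $O(N^{-8})$. So $X\gtrsim N^4$ throughout $I_2$. Summing \eqref{eq:Ygrow} over $I_2$ gives $Y\ge\tY\gtrsim k^2N\tau_*^2$ at its end. By \eqref{eq:Xup}, $Y/X\gtrsim kN^2$ there. \qed

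\subsubsection{Proof of Lemma~\ref{lm:end}}

By Lemmas~\ref{lm:early} and~\ref{lm:late}, \eqref{eq:H} always holds and $T_1$ is finite. At $T_1$, inequality \eqref{eq:lower} and $u\lesssim\tau$ give $\tau\gtrsim M$. So $T_1>t_2$ and $\tau\ge N^{19}$. At $T_1-1$ we have $e^{-M}<\gE_1\lesssim k^9\tau e^{-\tau}$. Hence $\tau\le M+O(\ln M)$ at $T_1$, which gives the bound on $T_1$.

For $t\ge t_2$ and $m\ge1$ we have $\phi_m\ge u+y/9-o(\tau)\ge1.08\tau$. Thus $q_+\le ke^{-1.08\tau}$, and $\eta\sum_{t\ge t_2}\tau q_+=o(1)$. Before $t_2$ we have $S\le F\lesssim\ln k$. Altogether,
\[
F_+\lesssim\ln k,\qquad \eta\sum_tSq_+\lesssim\ln^2k,\qquad \eta Sq_+\le\tfrac18\ln k\ \text{ at every step},
\]
provided that $\eta_0$ is small enough. By \eqref{eq:head2}, $\Delta\gamma_0\le2\eta Sq_+e^{-\gamma_0}$. Hence $\Delta e^{\gamma_0}\le2\eta Sq_+k^{1/4}$, and $e^{\gamma_0}\le\sqrt k$ at all times.

Lemma~\ref{lm:log} now gives $u=F_0+F_++O(1)\le M+O(M/k)$ at $T_1$. The lower bounds on $u,v,y$ are \eqref{eq:lower}. The remaining claims follow from Lemmas~\ref{lm:flux}--\ref{lm:late}, since $\tau\asymp M$. \qed

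\subsubsection{Proof of Lemma~\ref{lm:region}}

Let $m$ be the number of children tried at the current node, with $m=0$ at a leaf. A state has at most $2N$ tokens. If $m=0$, head~1 puts mass at most $2N/X$ outside the filler. If $m\ge1$, it puts mass at most $(X+2N)/Y$ outside the $m$ tokens of weight $Y$. Both bounds are at most $2/N^2$. Therefore
\begin{equation}\label{eq:ideal}
\nabla_{(x_0,x_\ru,x,y)}\,z_i=O(k/N^2)+\begin{cases}(1,0,0,0),&m=0,\\[2pt] \big(0,0,1,1-\frac km\one\{i\text{ tried}\}\big),&m\ge1.\end{cases}
\end{equation}
Every label $\times$ directly follows a label $0$. So at an internal node $\lambda\le e^{-\gamma_0}$, and $S\lambda=o(M)$. Before the first leaf, $\lambda=0$. At a leaf, $S(1-\lambda)\le2NSe^{-\gamma_1}=o(1)$. Up to an error $O(M/k)$, \eqref{eq:logit} now reads
\[
z_i=\begin{cases}-v&\text{at a leaf},\\ M-S\lambda&\text{at a fresh state},\\ M-S\lambda+x+y-\frac km\,y\,\one\{i\text{ tried}\}&\text{if }m\ge1.\end{cases}
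\]
All the claims follow, because $v,y\ge M-O(M/k)$, $x+y\ge-0.6M$ and $\ln k\le M/k$. \qed

\subsubsection{Proof of Lemma~\ref{lm:two}}

In Steps 1--3, fix a point of $\gR$ at which $\gE_2>\delta_2$. We show that there are $f,g\ge0$ with
\begin{equation}\label{eq:force}
\nabla_{(x_0,x_\ru,x,y)}J=(0,\,0,\,g-f,\,g)+O\big(k^{-4}(f+g)\big),\qquad f+g\ge e^{-M}.
\end{equation}

\paragraph{Step 1: the two forces.} Let $s_h$ be the state of the depth-2 run at step $h$. Put $p_h=\pi(\up\mid s_h)$ and $\Gamma_h=\E[\nu\mid s_h,a_h=\up]-\E[\nu\mid s_h,a_h\ne\up]$. Then
\[
\E[\nu(\one\{a_h=\up\}-p_h)\mid s_h]=p_h(1-p_h)\Gamma_h .
\]
Define
\[
f=\E\sum_{h:\,s_h\text{ exhausted}}p_h(1-p_h)\Gamma_h,\qquad g=-\E\sum_{h:\,s_h\text{ partial}}p_h(1-p_h)\Gamma_h .
\]
Every term of $f$ is nonnegative, because going down at an exhausted state ends the run. Let $\nmin$ be the expected number of minor mistakes, and $\npar$ the expected number of $\up$ actions at partial states. The run has $O(k^2)$ steps, so Lemma~\ref{lm:region} gives
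\begin{equation}\label{eq:fg}
f\le e^{M+x+o(M)},\qquad |g|\le\npar=e^{-(M+x+y)+o(M)},\qquad \nmin\le e^{-M+o(M)}.
\end{equation}

For every constant $b$,
\[
\nabla J=\E\Big[(\nu-b)\sum_h\sum_{i\in[k]}\big(\one\{a_h=\down_i\}-\pi(\down_i\mid s_h)\big)\nabla z_i(s_h)\Big].
\]
Dropping the error term of \eqref{eq:ideal} changes this by $O(k^3N^{-2}\PP(\nu\ne b))$. The double sum still has mean zero afterwards, so $b$ can be removed again. At partial and exhausted states, the parts of \eqref{eq:ideal} that do not depend on $i$ contribute $(0,0,g-f,g)$; note that the last coordinate vanishes when $m=k$. Each remaining term is $O(k)$ times the centered indicator of a minor mistake. Since $N\ge k^5$,
\begin{equation}\label{eq:err}
\nabla J=(0,0,g-f,g)+O\big(k\,\nmin+k^{-7}\min_b\PP(\nu\ne b)\big).
\end{equation}

\paragraph{Step 2: the choice of baseline.} Consider the exhausted states that are reached without a mistake. At the $i$-th of them, the history has $ik$ labels $\times$ and $i(k+2)$ labels $0$. So they all have the same value
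\begin{equation}\label{eq:lambda}
\lambda=\frac k{k+(k+2)e^{\gamma_0}}\ge\frac1{3\sqrt k}.
\end{equation}
At each of them, head~1 contributes $(Xx_0+kYx)/(X+kY)+O(k^3M/Y)$ to every $z_i$. The error is $o(1)$, because $Y\gtrsim M^2$. So there is a single $p\in(0,1)$ such that $p_h\asymp p$ and $1-p_h\asymp1-p$ at all these states.

The run reaches the first of them with probability $1-o(1)$. Going up from there reveals another leaf with probability $1-o(1)$, so $\Gamma_h\gtrsim k^{-2}$. Therefore
\begin{equation}\label{eq:flow}
f\gtrsim p(1-p)/k^2 .
\end{equation}
A run that reaches this state and goes down has $\nu=1/k$, and a run without mistakes has $\nu=1$. Hence
\begin{equation}\label{eq:base}
\PP(\nu\ne1/k)\lesssim\nmin+\npar+p,\qquad \PP(\nu\ne1)\lesssim\nmin+\npar+k(1-p).
\end{equation}
Take $b=1/k$ if $p\le1/2$, and $b=1$ otherwise. By \eqref{eq:flow}, the error in \eqref{eq:err} is then
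\begin{equation}\label{eq:err2}
O\big(k\,\nmin+k^{-7}\npar+k^{-4}f\big).
\end{equation}

\paragraph{Step 3: the forces dominate the error.} \emph{Case 1: $x\ge-1.4M$.} We have $S\ge M$ and $x\le K_1M/k$. By Lemma~\ref{lm:region}(iii) and \eqref{eq:lambda}, the log-odds of $p$ lie between $-M+M/(4\sqrt k)$ and $0.41M$. Hence
\[
p(1-p)\gtrsim e^{-M+M/(4\sqrt k)},\qquad 1-p\gtrsim e^{-0.41M},\qquad p(1-p)\ge e^{-|M+x|-o(M)} .
\]
Since $M+x+y\ge|M+x|+0.2M-o(M)$, equation \eqref{eq:fg} gives $\npar\le e^{-0.1M}p(1-p)$.

The exceptional states of Lemma~\ref{lm:region}(i) occur only after the run returns to the root. The first return is an $\up$ from the first child visited, at its fresh state, a partial state or its exhausted state. It has probability $\lesssim e^{-M+O(M/k)}+\npar+p\lesssim p$. So
\[
\nmin\le e^{-M+O(M/k)}+p\,e^{-M+o(M)}\le e^{-M/(5\sqrt k)}\,p(1-p).
\]
By \eqref{eq:flow}, $\nmin+\npar\le k^{-5}f$ and $f\ge e^{-M}$. We absorb $g$ into the error \eqref{eq:err2} and obtain \eqref{eq:force} with $g$ replaced by $0$.

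\emph{Case 2: $x<-1.4M$.} Now a mistake has probability at most $e^{-0.39M}$ at every state. At a partial state, given that the agent does not go up, it sees all leaves that are still reachable with probability $1-o(k^{-2})$. Going up loses at least one of them. So $\Gamma_h\le-1/(2k^2)$, and $g\gtrsim\npar/k^2$. By \eqref{eq:scales}, \eqref{eq:run}, \eqref{eq:flow} and \eqref{eq:base},
\[
e^{-0.98M}\le\PP(\nu\ne1)\lesssim\nmin+k^3(f+g).
\]
With \eqref{eq:fg}, this gives $f+g\ge e^{-0.99M}$ and $\nmin\le k^{-5}(f+g)$. Now \eqref{eq:err2} gives \eqref{eq:force}.

\paragraph{Step 4: the iterates cannot leave $\gR$.} By Lemma~\ref{lm:policy} and \eqref{eq:force},
\[
\Delta x,\ \Delta(x+y)=\frac\eta{k^2}\big(g-f+O((f+g)/k)\big),\qquad \Delta\big(2(k-1)y-x\big)\ge\frac\eta{2k^2}(f+g).
\]
The steps of $x$ and $y$ are $O(1)$, since $f,g=O(k^2)$. In Case 1, both $x$ and $x+y$ decrease. In Case 2, we use \eqref{eq:fg} together with $g\gtrsim\npar/k^2$ and $f+g\ge e^{-0.99M}$.
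\begin{itemize}
\item If $x+y\ge0$, then $g\le e^{-M+o(M)}=o(f)$, so $x+y$ decreases.
\item If $x\le-2M$, then $f\le e^{-M+o(M)}=o(g)$, so $x$ increases.
\item If $x+y\le-0.55M$, then $x\le-1.54M$, which forces Case 2. Here $f\le e^{-0.53M}$ and $g\ge e^{-0.46M}$, so $x+y$ increases.
\end{itemize}
Let $t\le T_2$, and suppose that the iterates on $[T_1,t)$ lie in $\gR$. We have shown that the motion points inward near all four sides of the parallelogram. So the bounds on $x$ and $x+y$ still hold at time $t$. The potential $2(k-1)y-x$ is then $O(kM)$, and hence
\begin{equation}\label{eq:budget}
\eta\sum_{s=T_1}^{t-1}(f+g)^{(s)}\lesssim k^3M .
\end{equation}
By \eqref{eq:force} and \eqref{eq:budget}, $x_0$ and $x_\ru$ have moved by $O(M/k^2)$ since $T_1$, and $y$ has decreased by at most $O(M/k^4)$. So the iterate at time $t$ lies in $\gR$, which completes the induction. Finally, \eqref{eq:budget} and $f+g\ge e^{-M}$ give $\eta(T_2-T_1)\le O(k^3Me^M)\le\epsilon^{-1.06}$. \qed

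\end{document}
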